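# Fair regression under localized demographic parity on every window

Claude

*Autonomous unpublished manuscript*

## Abstract

Localized demographic parity prescribes, for each sensitive group, the fraction of predictions below each of $M$ thresholds. Its known guarantees concern probabilities under a fixed distribution, whereas an audit counts the predictions issued over some period. We determine the cost of keeping these counts within $b$ individuals of their targets at every threshold, on every time window and for every input stream. A tolerance $b$ of order $\log M$ is sufficient and, in general, necessary.

On i.i.d. streams with regular score distributions, the least long-run excess risk over the optimal fair predictor is $(\pi^2\Gamma+o(1))/b^2$, with an explicit constant $\Gamma$. One rank-based rule attains this constant for all such distributions, and the formula persists in the limit of full parity. Under arbitrary drift, the minimax excess risk has order $1/b$, with an upper bound that does not depend on $M$. Finally, we replace time by a continuous sensitive attribute such as age. From $N$ unlabeled points we obtain violation and excess risk of the optimal joint order $N^{-2/3}$, without any smoothness in the attribute.

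## 1. Introduction

Demographic parity (DP) asks that a prediction have the same law in all sensitive groups. In regression this can be expensive, and Charpentier et al. (2026) proposed imposing it at only a few points. In each group, their $(\boldsymbol\ell,\mathcal Z)$-fair predictors fall below the threshold $z_m$ with probability $\ell_m$, for $m\in[M]$. Their motivation comes from pay-gap reports and lending audits. With $N$ unlabeled points and $K$ possible outputs, their post-processing has a population violation of order $N^{-1/2}+K^2/N$.

Reports and audits, however, use realized counts. After $T$ decisions, even the exact fair predictor misses its targets by about $\sqrt T$ individuals. If the population drifts, it can miss them by order $T$. The auditor may also choose the period. We therefore ask that the predictions $\hat Y_1,\hat Y_2,\dots$ satisfy

$$
\Big|\sum_{t\in I:\ S_t=s}\big(\mathbf 1\{\hat Y_t\le z_m\}-\ell_m\big)\Big|\le b \tag{1}
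$$

for every group $s$, every $m\in[M]$ and every interval of times $I$, whatever the inputs. This paper determines how much accuracy (1) costs.

**Related work.** For full DP in regression, see Chzhen et al. (2020), Le Gouic et al. (2020) and Chzhen and Schreuder (2022). Le et al. (2026) localize the constraint to a tail. These works treat a fixed distribution. Chzhen et al. (2021) study asymptotic fairness in online learning.

The closest guarantees on individual runs concern binary outcomes. Fairness shields enforce parity at fixed or periodic horizons by dynamic programming (Cano et al., 2025), and energy shields intervene at random (Cano et al., 2026). Gibbs and Candès (2021) control one miscoverage frequency on every sequence. Liu (2026) prices a hard quota on that frequency and finds cumulative costs of order $T^{1/3}$, an exponent that reappears below. Ding et al. (2025) calibrate several quantile forecasts together. To our knowledge, none of these works gives the optimal risk under (1).

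We borrow several ideas:

- The tangent feedback and the constant $\pi^2$ solve the problem of following one Brownian motion within a strip (Lifshits and Setterqvist, 2015).
- A small restoring drift makes overflows exponentially rare, as in Onyeze et al. (2025).
- Our second rule uses the drift-plus-penalty principle (Neely, 2010). Its dyadic counters are familiar from online discrepancy (Dwivedi et al., 2019; Bansal et al., 2020).
- Section 4 uses the symmetrization of full conformal prediction (Vovk et al., 2005; Gibbs et al., 2023).

**Why is one controller per threshold not enough?** A prediction below $z_m$ is also below $z_{m+1}$, so separate controllers can issue contradictory orders. The conflict is real. Each threshold alone can be held with $b=1$, but $M$ thresholds can require $b$ of order $\log M$. Our main theorem shows that this is the only interaction at leading order. Once $b\gg\log M$, the optimal cost is the sum of the $M$ one-threshold costs, however close the levels are.

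**Contributions.** We prove three pairs of matching upper and lower bounds. With an exact base regressor, they read as follows.

| Setting | Fairness guarantee | Optimal excess risk |
|---|---|---|
| Regular i.i.d. stream (Theorem 3.3) | (1), on every stream | $(\pi^2\Gamma+o(1))/b^2$ |
| Arbitrary drift (Theorem 3.5) | (1), on every stream | $\Theta(1/b)$ |
| Continuous attribute (Theorem 4.1) | violation $b/N$ on every interval | $\Theta(1/b^2)$ for $b\le cN^{1/3}$ |

We also show that parity between groups on every window forces fixed levels $\boldsymbol\ell$, even when none are prescribed.

## 2. Statistical setting

**Data and risk.** Let $(X,S,Y)$ have law $P$, with $|Y|\le A$. Until Section 4, $S$ takes values in a finite set $\mathcal S$, and $p_s=\mathbb P(S=s)$. The risk is the mean squared error. Write $f^\star(X,S)=\mathbb E[Y\mid X,S]$ and $\eta=f^\star(X,S)$.

Let $Q_s$ be the quantile function of $\eta$ given $S=s$. Breaking ties at random, we write $\eta=Q_S(U)$, where the *rank* $U$ is uniform on $(0,1)$ and independent of $S$. Base regressors take values in $[-A,A]$. The letter $C$ denotes absolute constants that may change from line to line.

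**Outputs and bins.** Fix levels $0<\ell_1<\dots<\ell_M<1$, thresholds $z_1<\dots<z_M$ and a finite output set $\mathcal Y\subset[-A,A]$. Our upper bounds do not depend on $|\mathcal Y|$, so the grid may be arbitrarily fine. Put

$$
\ell_0=0,\quad \ell_{M+1}=1,\quad z_0=-A,\quad z_{M+1}=A,\quad \sigma^2(u)=u(1-u),\quad \sigma_m=\sigma(\ell_m).
$$

The thresholds cut $\mathcal Y$ into $M+1$ *bins*, assumed nonempty. An output is at most $z_m$ exactly when its bin index is at most $m$. Let $\Pi_j(y)$ be a point of bin $j$ nearest to $y$, and set

$$
c_j(y)=(y-\Pi_j(y))^2,\qquad \delta_m=c_m-c_{m+1},\qquad \Delta_m=z_{m+1}-z_{m-1}.
$$

On $[-A,A]$, each $c_j$ is $4A$-Lipschitz. Each $\delta_m$ is continuous and piecewise linear, with

$$
\delta_m'=2(\Pi_{m+1}-\Pi_m)\in(0,2\Delta_m],\qquad |\delta_m|\le4A\Delta_m,\qquad \sum_m\Delta_m\le4A. \tag{2}
$$

### 2.1. The fair benchmark

A possibly randomized predictor with values in $\mathcal Y$ is $(\boldsymbol\ell,\mathcal Z)$-fair if $\mathbb P(f\le z_m\mid S)=\ell_m$ almost surely for all $m$. Let $R^\star(P)$ be the least risk of such a predictor.

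**Lagrangian form.** Define $g_{s,m}=\delta_m\circ Q_s$ and $\lambda_{s,m}=g_{s,m}(\ell_m)$. By (2), $\sum_m|\lambda_{s,m}|\le16A^2$. Let $j(u)$ be the index $j$ with $u\in(\ell_{j-1},\ell_j]$. The next lemma is a rank form of the characterization in Charpentier et al. (2026). It holds for any law of $S$.

**Lemma 2.1 (Risk decomposition).** *For a bin index $j$, put $a_m=\mathbf 1\{j\le m\}$ and $a^\star_m=\mathbf 1\{U\le\ell_m\}$. Then*

$$
c_j(\eta)-c_{j(U)}(\eta)=\sum_m|g_{S,m}(U)-\lambda_{S,m}|\,|a_m-a_m^\star|+\sum_m\lambda_{S,m}(a_m-a_m^\star). \tag{3}
$$

*Moreover, $R^\star(P)=\mathbb E(Y-\eta)^2+\mathbb E\,c_{j(U)}(\eta)$.*

We call the two sums in (3) the *sorting term* and the *linear term*.

### 2.2. Compliant rules

An *online rule* chooses $\hat Y_t\in\mathcal Y$ from $(X_t,S_t)$, the past and an independent random seed. It is *$b$-compliant* if (1) holds for every input stream and every seed.

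A sequence of bin indices $(j_n)$ is *$b$-balanced* if $|\sum_{n\in I}(\mathbf 1\{j_n\le m\}-\ell_m)|\le b$ for all integer intervals $I$ and all $m$. Thus compliance means that the bins given to each group always form a $b$-balanced sequence.

Let $P_t$ be the conditional law of $(X_t,S_t,Y_t)$ given the past and the seed. We compare a rule with the oracle that uses the optimal fair predictor for $P_t$ at every step:

$$
\mathcal E_T=\frac1T\sum_{t=1}^T\mathbb E\big[(Y_t-\hat Y_t)^2-R^\star(P_t)\big].
$$

Suppose that a window contains $n_s$ members of group $s$, whose predictions have empirical CDF $\hat F_s$. Compliance implies

$$
|\hat F_s(z_m)-\hat F_{s'}(z_m)|\le b\,(1/n_s+1/n_{s'}) \tag{4}
$$

for any two groups present in the window. Condition (4) mentions no levels, but it is essentially no weaker than (1).

**Proposition 2.2 (Fixed levels and localization are forced).**

1. *Let $|\mathcal S|\ge2$, and suppose that a rule satisfies (4) for every stream, seed, window and $m$. Then each of its runs satisfies (1) with tolerance $6b$, for some $\boldsymbol\ell\in[0,1]^M$ depending on the run.*
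2. *If $\ell_m=m/(M+1)$ and a $b$-compliant rule exists, then $b+1\ge c\log(M+1)$ for an absolute constant $c>0$.*

In particular, no finite tolerance can be maintained at all quantiles of a continuous target law.

## 3. Data-driven algorithms

Both rules treat the groups separately. They select a bin $j$ and predict $\Pi_j(\hat\eta_t)$, where $\hat\eta_t$ is the base score. Both use the following deterministic sequence, which we call a *dispenser*.

**Lemma 3.1 (Dispenser).** *For every probability vector $q$ on $[k]$, there is a sequence in $\{i:q_i>0\}$ with two properties.*

- *On every window $I$ and for every $i$, the number of terms at most $i$ is within $\lceil\log_2k\rceil$ of $|I|(q_1+\dots+q_i)$.*
- *If all the numbers $\tau q_i$ are integers, then $i$ occurs exactly $\tau q_i$ times among the first $\tau$ terms.*

**The balancer.** A balancer with parameters $(\beta,J)$ receives numbers $u\in(0,1]$. For each, it returns a *cell* $i\in[J]$ and a *remainder* $u'\in(0,1]$. After $n$ steps, let $D_i$ be the number of returned cells at most $i$, minus $ni/J$. Let $\psi$ be the odd function given by

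$$
\psi(x)=\min\Big\{\frac\pi\beta\tan\frac{\pi x}\beta,\ \frac1J\Big\}\ \text{ for }0\le x<\frac\beta2,\qquad \psi(x)=\frac1J\ \text{ for }x\ge\frac\beta2 .
$$

A *regular step* uses the cutoffs

$$
\chi_i=i/J-\sigma^2(i/J)\,\psi(D_i),\qquad i=0,\dots,J.
$$

They increase from $0$ to $1$, because $|\chi_i-i/J|\le1/(4J)$. If $u\in(\chi_{i-1},\chi_i]$, the step returns $i$ and $u'=(u-\chi_{i-1})/(\chi_i-\chi_{i-1})$.

A *reset* starts when a regular step ends with

$$
\max_i|D_i|\ge H:=\beta/2+1+10J\log J .
$$

Let $n_i$ be the current count of cell $i$, and put $d_i=\max_kn_k-n_i$ and $\tau=\sum_id_i$. The next $\tau$ cells come from the dispenser with weights $d_i/\tau$, and their remainders are $u'=u$. All counts are then equal, and regular steps resume from $D=0$.

**The tangent rule.** Set

$$
J=\lceil b^{2/3}\rceil,\qquad \beta=b-43J\log J-\lceil\log_2(M+1)\rceil .
$$

The *rank map* turns a number $u$ into a bin in three stages.

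1. A $(\beta,J)$-balancer returns a cell $i$ and a remainder.
2. A $(J,J)$-balancer attached to cell $i$ receives the remainder and returns a subcell $i'$.
3. The pair $(i,i')$ designates the $i'$th of $J$ equal subintervals of $((i-1)/J,i/J]$. Call it $G$. A dispenser attached to $G$, with weights $J^2\,|G\cap(\ell_{j-1},\ell_j]|$, returns the bin $j$.

For the $n$th member of a group, the tangent rule feeds this map with

$$
V_n=\big(\#\{\text{earlier members of the group with a lower base score}\}+\zeta_n\big)/n .
$$

The $\zeta_n$ are independent and uniform on $(0,1]$. Ties are broken by independent uniform keys attached to the individuals.

**The tree rule.** Consider the binary tree of left-open dyadic subintervals of $(0,1]$, down to depth $d=\lceil\log_2b\rceil$. Each leaf $\nu$ has a dispenser with weights proportional to $|\nu\cap(\ell_{j-1},\ell_j]|$. For a node $\nu$ of depth $h=h(\nu)$, put

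$$
w_\nu=4A\sum_{m:\ \ell_m\in\nu}\Delta_m,\qquad b_h=\lfloor b\,2^{-h/2}/7\rfloor .
$$

At an internal node, let $D_\nu$ be the number of individuals sent left minus the number sent right. Define

$$
\Phi=\sum_{\nu\text{ internal}}\frac{w_\nu}{2b_{h(\nu)}}\,|D_\nu|\,(|D_\nu|-1).
$$

A leaf is *admissible* if sending the current individual there keeps every $|D_\nu|\le b_{h(\nu)}$. The rule chooses the admissible leaf that minimizes $c_j(\hat\eta_t)$ plus the change in $\Phi$, where $j$ is the next symbol of that leaf's dispenser. Only the chosen dispenser advances.

### 3.1. Theoretical study

**Stationary streams.** We use one regularity condition. It holds if, in each group, $\eta$ is supported on an interval and has a density bounded below there.

**Assumption 3.2.** Every $Q_s$ is $L$-Lipschitz, for some $L\ge A$.

Let $\gamma^+_{s,m}$ and $\gamma^-_{s,m}$ be the supremum and the infimum of

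$$
\frac{g_{s,m}(u)-g_{s,m}(\ell_m)}{2(u-\ell_m)}\qquad\text{over }u\in(0,1)\text{ with }0<|u-\ell_m|\le b^{-1/2}.
$$

Both lie in $[0,L\Delta_m]$. Set

$$
\Gamma_b^\pm=\sum_sp_s\sum_m\ell_m^2(1-\ell_m)^2\,\gamma^\pm_{s,m},\qquad \varepsilon=b^{-1/4}+\frac{\log(M+1)}b .
$$

By (2), $\Gamma_b^+\le AL/4$ for every $M$.

**Theorem 3.3 (Sharp price of compliance).** *Let $b\ge C\log(M+1)$. Then the tangent rule is $b$-compliant. If the stream is i.i.d. and Assumption 3.2 holds, the following bounds hold for all $T\ge1$.*

1. *With any fixed base regressor $\hat f$, the tangent rule satisfies*
$$
\mathcal E_T\le\frac{\pi^2\Gamma_b^++CAL\varepsilon}{b^2}+CAL|\mathcal S|\,\frac{b+\log T}T+8A\,\mathbb E|\hat f(X,S)-f^\star(X,S)| .
$$
2. *Every $b$-compliant rule, even one that knows $P$, satisfies*
$$
\mathcal E_T\ge\frac{\pi^2\Gamma_b^--CAL\varepsilon}{b^2}-CAL|\mathcal S|\,\frac bT .
$$

Take $b=T^{1/3}$. The count error divided by $T$ is then at most $T^{-2/3}$. The excess risk is $O(T^{-2/3})$, apart from the error of the base regressor. For the fixed oracle predictor, the same normalized count error has order $T^{-1/2}$.

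Let $\mathcal P(b)$ be the infimum of $\liminf_T\mathcal E_T$ over all $b$-compliant rules.

**Corollary 3.4 (Explicit constants).** *Let the stream be i.i.d., and let Assumption 3.2 hold.*

1. *Fix $(\boldsymbol\ell,\mathcal Z,\mathcal Y)$, and suppose that each $g_{s,m}$ is differentiable at $\ell_m$. As $b\to\infty$,*
$$
b^2\mathcal P(b)\to\pi^2\Gamma,\qquad \Gamma=\frac12\sum_sp_s\sum_m\ell_m^2(1-\ell_m)^2\,g_{s,m}'(\ell_m).
$$
2. *Suppose that each $Q_s$ is $C^1$ on $[0,1]$ and that $\bar Q=\sum_sp_sQ_s$ is strictly increasing. Take $\ell_m=m/(M+1)$, $z_m=\bar Q(\ell_m)$ and $\mathcal Y=\{z_1,\dots,z_M,\bar Q(1)\}$. As $M\to\infty$ and $b/\log M\to\infty$,*
$$
b^2\mathcal P(b)\to\pi^2\int_0^1u^2(1-u)^2\,\bar Q'(u)^2\,du .
$$

At a regular point, $g'_{s,m}(\ell_m)/2$ is the jump of the optimal fair predictor at rank $\ell_m$, divided by the density of the score there. The second part describes the limit of full DP, since $\bar Q$ is the quantile function of the Wasserstein barycenter. If that barycenter is uniform on an interval of length one, the price is asymptotic to $\pi^2/(30b^2)$.

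**Drifting streams.** Now the laws $P_t$ are arbitrary and may react to past predictions. Let $f_t^\star$ be the regression function of $P_t$, and let $\hat f_t$ be any base regressor computed from the past.

**Theorem 3.5 (Minimax price under drift).**

1. *Let $b\ge\max\{49,\ 2\lceil\log_2(M+1)\rceil\}$. The tree rule is $b$-compliant, and for every process with $|Y_t|\le A$ and every $T\ge1$,*
$$
\mathcal E_T\le\frac{400A^2}b+\frac{8A}T\sum_{t=1}^T\mathbb E\big|(\hat f_t-f_t^\star)(X_t,S_t)\big| .
$$
2. *Fix $(A,\mathcal S,\boldsymbol\ell,\mathcal Z,\mathcal Y)$. There is $c>0$ such that, for all $b\ge1$, every $b$-compliant rule has $\limsup_T\mathcal E_T\ge c/b$ on some stream of independent observations. On this stream $Y_t=X_t$, and the density of $X_t$ lies between $1/(4A)$ and $3/(4A)$ on $[-A,A]$.*

The upper bound needs no calibration sample, no continuity assumption and no limit on the amount of drift. The lower bound shows that drift alone causes the slower rate, since every law used in it satisfies Assumption 3.2.

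### 3.2. Implementation details and practical choices

The tangent rule chooses its bins from ranks alone, and it stores the past scores. Its absolute constants are large and have not been optimized, so it mainly serves to identify the exact asymptotic price. The tree rule is deterministic, stores no scores and examines fewer than $2b$ leaves per prediction. Neither rule needs the horizon $T$.

## 4. Particular setting: a continuous sensitive attribute

Windows of time can be replaced by brackets of a real attribute $S$. Consider a procedure that maps an i.i.d. sample of size $N$ and a new pair $(X,S)$ to a prediction $\hat Y\in\mathcal Y$. Its violation is

$$
\mathcal U=\sup_{I\text{ interval}}\ \max_m\ \big|\mathbb P(\hat Y\le z_m,\ S\in I)-\ell_m\,\mathbb P(S\in I)\big| .
$$

As in conformal prediction, these probabilities average over the sample. Its excess risk is $\mathcal E=\mathbb E(Y-\hat Y)^2-R^\star(P)$.

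**Calibrated predictor.** Add the new point to $N$ unlabeled points. Sort all $N+1$ points by $S$, breaking ties at random, and let $\hat\eta_i$ be their base scores. Take the minimum-norm solution of the linear program

$$
\min_x\ \sum_{i,m}\delta_m(\hat\eta_i)\,x_{i,m}\qquad\text{subject to}\qquad 0\le x_{i,1}\le\dots\le x_{i,M}\le1,\quad \Big|\sum_{i\in I}(x_{i,m}-\ell_m)\Big|\le b, \tag{5}
$$

where the constraints range over all $i$, all $m$ and all integer intervals $I\subset[N+1]$. The program is feasible, as $x_{i,m}=\ell_m$ shows. If the new point has position $i$, draw a bin $j$ with $\mathbb P(j\le m)=x_{i,m}$ and predict $\Pi_j(\hat\eta_i)$.

**Theorem 4.1 (Optimal trade-off for a continuous attribute).**

1. *Let $b\ge C\log(M+1)$. For every law $P$ and every fixed base regressor, this procedure satisfies*
$$
\mathcal U\le\frac b{N+1},\qquad \mathcal E\le\frac{CA^2}b+8A\,\mathbb E|\hat f(X,S)-f^\star(X,S)| .
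$$
*Under Assumption 3.2, the term $CA^2/b$ can be replaced by $CAL/b^2$.*
2. *Let $P_0$ be the law under which $(X,S)$ is uniform on $[-A,A]\times[0,1]$ and $Y=X$. Let $2/\sigma_1^2\le b\le\sqrt N$. Any procedure with $\mathcal U\le b/N$ for every law satisfies, at $P_0$,*
$$
\mathcal E\ge c/b^2-16A^2b/N,
$$
*where $c>0$ depends only on $(A,\boldsymbol\ell,\mathcal Z,\mathcal Y)$. This holds even if the sample is labeled.*

Fix the constraints, use an exact base regressor and suppose that Assumption 3.2 holds. Then $b=N^{1/3}$ makes both $\mathcal U$ and $\mathcal E$ at most of order $N^{-2/3}$. The second part, with $b$ a small multiple of $N^{1/3}$, shows that this order is optimal among distribution-free procedures. Assumption 3.2 concerns each value of $s$ separately, so the conditional laws need not even be continuous in $s$.

## 5. Overall conclusion

Localized parity can be guaranteed on realized counts, in every window, with a tolerance logarithmic in the number of thresholds. We have found its exact asymptotic price on regular stationary streams and its minimax order under drift. We have not shown that one rule attains both bounds, and we do not claim that the dependence on the base regressor is optimal.

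## Impact Statement

These rules use the sensitive attribute at deployment and act as approximate quotas, which some legal settings restrict. Identical individuals may receive different predictions at different times. Under (1) this is unavoidable, because even a stream of identical individuals must be spread over the bins. Compliance also says nothing about disparities within a bin.

# Supplementary Materials

**Appendix overview.** The proofs follow the order of the sections. Lemmas A.1 and A.2 analyze the rank map and are also used for Section 4.

## A. Proofs of main results

### A.1. Proofs of Section 2

**Proof of Lemma 2.1.** Telescoping gives $c_j=c_{M+1}+\sum_m\delta_ma_m$. The left side of (3) is therefore $\sum_mg_{S,m}(U)(a_m-a_m^\star)$. Since $g_{S,m}$ is nondecreasing, $(g_{S,m}(U)-\lambda_{S,m})(a_m-a_m^\star)\ge0$. This proves (3).

A predictor $f$ whose bin is $j$ has risk

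$$
\mathbb E(Y-\eta)^2+\mathbb E(f-\eta)^2\ge\mathbb E(Y-\eta)^2+\mathbb E\,c_j(\eta).
$$

If $f$ is fair, the linear term has mean zero given $S$, so $\mathbb E\,c_j(\eta)\ge\mathbb E\,c_{j(U)}(\eta)$. The fair predictor $\Pi_{j(U)}(\eta)$ attains equality. ∎

**Proof of Proposition 2.2.** *Part 1.* Fix a run, a horizon $T$ and a group $s$ with $T_s\ge1$ members up to time $T$. Continue the first $T$ inputs with $n$ members of another group. Along a subsequence $n\to\infty$, the fraction of their predictions at most $z_m$ tends to some $\ell_m^s$, for every $m$.

Apply (4) to the windows $[t,T+n]$ and pass to the limit. On every window $[t,T]$, group $s$ has count error at most $b$ relative to $\ell_m^s$. By subtraction, its error is at most $2b$ on every window inside $[1,T]$.

Let $s'$ be a most frequent group up to time $T$. The window $[1,T]$ and (4) give

$$
|\ell_m^s-\ell_m^{s'}|\le2b/T_s+2b/T_{s'}\le4b/T_s .
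$$

So all groups have error at most $6b$ relative to $\boldsymbol\ell^{s'}$. The level vectors that work up to time $T$ thus form a nonempty compact set, which decreases with $T$. Any point of the intersection works for the whole run.

*Part 2.* Schmidt (1972) proved that, for an absolute $c>0$ and any $x_1,\dots,x_n\in[0,1)$, there are $k\le n$ and $x\in[0,1]$ with

$$
|\#\{i\le k:x_i<x\}-kx|\ge c\log n .
$$

Take $n=M+1$ and $x_i=(j_i-1)/(M+1)$, where $(j_i)$ is $b$-balanced. For $x\in(\ell_{m-1},\ell_m]$, the count is $\#\{i\le k:j_i\le m\}$, and $|kx-k\ell_m|\le1$. The left side is therefore at most $b+1$. ∎

### A.2. Proofs of Section 3

**Errors add under splitting.** Suppose that a stream is distributed among consecutive subintervals of an interval. For a window, let $N_i$ be the number of items sent to the first $i$ subintervals. Assume that $N_i$ is always within $e$ of its proportional share.

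Consider a level at relative position $x$ in the $i$th subinterval. Assume that on every window of the $i$th substream, the number of items placed below this level is within $e'$ of its share. A window of the full stream induces a window of the substream. Hence the total count below the level is within $e'$ of $(1-x)N_{i-1}+xN_i$, and so within $e+e'$ of its share.

**Proof of Lemma 3.1.** Discard the symbols of weight zero and use induction, the case of one symbol being trivial. Split the symbols into two consecutive halves, and let $p$ be the weight of the first. Send term $n$ to the first half exactly when $\lfloor np\rfloor>\lfloor(n-1)p\rfloor$. Within each half, use the sequence for the renormalized weights.

The split has error less than $1$ on every window. It has no error on the first $\tau$ terms if $\tau p$ is an integer. There are at most $\lceil\log_2k\rceil$ nested splits, and both claims follow. ∎

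**Lemma A.1 (Balancer).** *Let $J\ge C$ and $2\le\beta\le J^2$. For every input, each $D_i$ changes by at most $\beta+21J\log J$ over any window. For i.i.d. uniform inputs and every $n$:*

- *(a) the remainders are i.i.d. uniform and independent of the sequence of cells;*
- *(b) the expected number of reset steps among the first $n$ steps is at most $CnJ^{-6}$;*
- *(c) for each $i$, the expected sum of $(\chi_i-i/J)^2$ over the regular steps among the first $n$ is at most $(1+C/J)\,\sigma^4(i/J)\,\pi^2n/\beta^2$.*

*Proof.* After any regular step, $|D_i|\le H+1$. Consider a reset that starts from $D^0$. It ends at $D=0$, so by Lemma 3.1, after $k$ of its steps $D_i$ is within $\lceil\log_2J\rceil$ of $(1-k/\tau)D_i^0$. Hence $|D_i|\le H+1+\lceil\log_2J\rceil$ at all times, which gives the window bound. Also, the count of cell $i$ differs from the mean count by $D_i-D_{i-1}$. Therefore $\tau\le4J(H+1)\le CJ^3$.

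(a) Given the past, the remainder is uniform and independent of the cell. The law of the cell depends only on past cells. So the joint law factorizes.

For (b) and (c), fix $0<i<J$ and write $\sigma=\sigma(i/J)$, $\kappa=1/J$ and $\theta=\pi/\beta$. In a regular step, $D_i$ changes by $\xi=\mathbf 1\{u\le\chi_i\}-i/J$. Given the past,

$$
\mathbb E\xi=-\sigma^2\psi(D_i),\qquad \mathbb E\xi^2=\sigma^2+(1-2i/J)\,\mathbb E\xi\le(1+\kappa)\sigma^2. \tag{6}
$$

(b) We use $e^x\le1+x+\frac34x^2$ for $|x|\le1$. If $D_i\ge\beta/2$, then

$$
\mathbb Ee^{\kappa\xi}\le1-\kappa^2\sigma^2+\tfrac34(1+\kappa)\kappa^2\sigma^2\le1 .
$$

The case $D_i\le-\beta/2$ is symmetric.

Say that an *excursion* starts when a regular step takes $|D_i|$ from below $\beta/2$ to at least $\beta/2$. It ends when $|D_i|<\beta/2$ or a reset starts. It begins with $|D_i|\le\beta/2+1$. By the maximal inequality for nonnegative supermartingales, it reaches $H$ with conditional probability at most $J^{-10}$.

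Every reset is caused by an excursion reaching $H$, and at most $J$ excursions start per step. So the first $n$ steps trigger at most $nJ^{-9}$ resets in expectation. Each reset lasts at most $CJ^3$ steps.

(c) Let $\phi(x)=\int_0^x\psi\ge0$. Almost everywhere, $0\le\psi'\le\theta^2+\psi^2$, so $\log(\theta^2+\psi^2)$ is $2\kappa$-Lipschitz. Put $\rho=(1+\kappa)e^{2\kappa}$. By Taylor's formula and (6), the conditional mean increment of $\phi(D_i)$ in a regular step is at most

$$
\sigma^2\Big(-\psi(D_i)^2+\frac\rho2\big(\theta^2+\psi(D_i)^2\big)\Big).
$$

Every maximal run of regular steps starts at $D_i=0$. Hence the increments of $\phi(D_i)$ over the regular steps have a nonnegative sum. Taking expectations gives

$$
\mathbb E\sum_{\text{regular}}\psi(D_i)^2\le\frac\rho{2-\rho}\,\theta^2n\le(1+C/J)\,\theta^2n .
$$

Multiplying by $\sigma^4$ proves (c). The cases $i=0$ and $i=J$ are trivial. ∎

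**Lemma A.2 (Rank map).** *Let $b\ge C\log(M+1)$. The rank map returns a $b$-balanced sequence $(j_k)$ for every input $(u_k)$. Fix $m$, and let $E_k$ be the event $\mathbf 1\{j_k\le m\}\ne\mathbf 1\{u_k\le\ell_m\}$. For i.i.d. uniform inputs and every $n$,*

$$
\sum_{k\le n}\mathbb E\big[2|u_k-\ell_m|\mathbf 1_{E_k}\big]\le n\,\frac{\pi^2\sigma_m^4+C\varepsilon}{b^2}, \tag{7}
$$

$$
\sum_{k\le n}\mathbb P(E_k)\le\frac{Cn}b,\qquad \sum_{k\le n}\mathbb P\big(E_k,\ |u_k-\ell_m|>b^{-1/2}\big)\le\frac{Cn}{b^4}. \tag{8}
$$

*Proof.* The condition on $b$ ensures that $b/2\le\beta\le J^2$ and $\beta^{-2}\le(1+C\varepsilon)b^{-2}$. The errors of the three stages add up to at most

$$
(\beta+21J\log J)+(J+21J\log J)+\lceil\log_2(M+1)\rceil\le b .
$$

This proves balance.

By Lemma A.1(a), given the first-stage cells, each second-stage balancer receives i.i.d. uniform inputs. By Lemma A.1(b), the expected number of steps that meet a reset in either stage is at most $CnJ^{-6}\le Cnb^{-4}$. These steps contribute at most $Cnb^{-4}$ to each sum.

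Write $\ell_m=(i-1+x)/J$ with $x\in(0,1]$. In a regular first-stage step, put $\chi=(1-x)\chi_{i-1}+x\chi_i$ and $v=\chi-\ell_m$. Both are determined by the past. Let $e=3/J^2$.

We claim that, if both stages are regular, then $\mathbf 1\{j\le m\}=\mathbf 1\{u\le\chi\}$ unless $|u-\chi|\le e$. This is clear if the cell is not $i$. If it is $i$, then

$$
u-\chi=(u'-x)(\chi_i-\chi_{i-1}),\qquad \chi_i-\chi_{i-1}\le3/(2J).
$$

So $|u-\chi|>e$ implies $|u'-x|>2/J$. The second-stage cutoffs are within $1/(4J)$ of their nominal values, so the subcell then lies entirely on the same side of $x$ as $u'$. The claim follows.

In such a step, $E_k$ forces $u-\ell_m\in[-e,v+e]$ if $v\ge0$, and $u-\ell_m\in[v-e,e]$ otherwise. This interval has length $|v|+2e$, and the integral of $2|u-\ell_m|$ over it is $(|v|+e)^2+e^2$. Moreover, $|v|+e\le1/J\le b^{-1/2}$, which proves the second bound in (8).

The values of $\sigma^4$ at $(i-1)/J$ and $i/J$ are within $C/J$ of $\sigma_m^4$. By convexity and Lemma A.1(c),

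$$
\mathbb E\sum_{\text{regular}}v^2\le n(\pi^2\sigma_m^4+C\varepsilon)/b^2 .
$$

The Cauchy–Schwarz inequality then gives $\mathbb E\sum|v|\le Cn/b$. Since $e\le3b^{-4/3}$, the other two bounds follow. ∎

#### Proof of Theorem 3.3, part 1

Compliance follows from Lemma A.2. Condition on the sequence of groups, and consider the $T_s$ members of group $s$. We drop the index $s$ from $Q$, $g$, $\lambda$ and $\gamma$.

**Step 1: removing the base regressor.** Let $U_n$ be the population rank of $\hat\eta_n$ in its group, defined with the rule's tie-breaking keys. Put $\tilde\eta_n=Q(U_n)$, which has the same law as $\eta_n$. The monotone coupling minimizes the mean absolute difference, so $\mathbb E|\tilde\eta_n-\hat\eta_n|\le\mathbb E|\eta_n-\hat\eta_n|$. Two uses of the $4A$-Lipschitz bound give

$$
\mathbb E\big(\Pi_{j_n}(\hat\eta_n)-\eta_n\big)^2\le\mathbb E\,c_{j_n}(\tilde\eta_n)+8A\,\mathbb E|\hat\eta_n-\eta_n| .
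$$

It remains to bound (3) for $(\tilde\eta_n,U_n)$, summed over $n$. By balance, the linear terms have total expectation at most $16A^2b$.

**Step 2: sequential ranks.** The relative order of $U_1,\dots,U_n$ is a uniform permutation, independent of their order statistics. The sequential ranks encode this permutation bijectively. Hence the $V_n$ are i.i.d. uniform.

Given $V_1,\dots,V_n$, the variable $U_n$ has law $\mathrm{Beta}(k,n+1-k)$ with $k=\lceil nV_n\rceil$. Its mean is within $1/n$ of $V_n$, and its variance is at most $1/(4n)$. Given $U_n$, the integer $nV_n-\zeta_n$ is binomial with parameters $n-1$ and $U_n$. Therefore

$$
\mathbb E\big[|U_n-V_n|\ \big|\ V_1,\dots,V_n\big]\le\frac2{\sqrt n},\qquad \mathbb E\big[(U_n-V_n)^4\mid U_n\big]\le\frac C{n^2}. \tag{9}
$$

**Step 3: the sorting term.** The function $g_m$ is $2L\Delta_m$-Lipschitz. Let $E_n$ be the event of Lemma A.2 for the inputs $V_n$. The $m$th summand of the sorting term is at most

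$$
|g_m(V_n)-\lambda_m|\mathbf 1_{E_n}+2L\Delta_m|U_n-V_n|\mathbf 1_{E_n}+2L\Delta_m|U_n-\ell_m|\,\mathbf 1\{|U_n-V_n|\ge|U_n-\ell_m|\}.
$$

We sum the expectations of these three terms over $n\le T_s$.

- By (7) and (8), the first gives at most $T_s(\pi^2\sigma_m^4\gamma_m^++CL\Delta_m\varepsilon)/b^2$.
- By (9), (8) and summation by parts, the second gives at most $CL\Delta_m\sqrt{T_s}/b\le CL\Delta_m(T_s/b^3+b)$.
- By (9) and Markov's inequality, the third has mean at most $CL\Delta_m\int_0^1x\min\{1,n^{-2}x^{-4}\}\,dx\le CL\Delta_m/n$. Its sum is at most $CL\Delta_m(1+\log T)$.

Summing over $m$ and $s$, with $\sum_m\Delta_m\le4A$ and $\mathbb ET_s=p_sT$, proves the bound. ∎

#### Proof of Theorem 3.3, part 2

By Lemma 2.1, $T\mathcal E_T$ is at least the expected sum of (3) over the first $T$ steps. By compliance, the linear terms contribute at least $-16A^2b|\mathcal S|$. To bound the sorting terms, condition on the sequence of groups, fix $s$ and $m$, and drop these indices.

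For the $n$th member of the group, put $\xi_n=a_n-\ell$, and let $v_n$ be its mean given the past and the seed. The conditional second moment of $\xi_n$ is $\sigma^2+(1-2\ell)v_n$.

**Step 1: a nonzero mean has a cost.** Let $r=b^{-1/2}$ and

$$
h(v)=\int_0^{|v|}2\min\{x,r\}\,dx=\max_{0\le w\le r}\,(2|v|w-w^2).
$$

Given the past, the event $a_n\ne a_n^\star$ has probability at least $|v_n|$ on one side of the rank $\ell$. The rank is uniform, and $|g(u)-\lambda|\ge2\gamma^-\min\{|u-\ell|,r\}$. So the sorting summand has conditional mean at least $\gamma^-h(v_n)$.

**Step 2: compliance forces nonzero means.** Put $D_n=\sum_{k\le n}\xi_k$ and

$$
W_n=D_n-\min_{0\le k\le n}D_k-b/2 .
$$

Compliance gives $|W_n|\le b/2$. Set

$$
\theta=\frac\pi{(b+2)(1+b^{-1/4})},\qquad \kappa=2b^{-3/4},\qquad \phi(x)=-\log\cos(\theta x).
$$

For $|x|\le b/2+1$, the inequality $\cot y\le1/y$ gives $|\phi'|\le\kappa$. On this range, $\phi''=\theta^2+\phi'^2\le2\kappa^2$ and $|(\log\phi'')'|\le2\kappa$.

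Let $d_n$ be the conditional mean of $\phi(W_{n-1}+\xi_n)-\phi(W_{n-1})$. With derivatives taken at $W_{n-1}$, Taylor's formula gives

$$
d_n\ge v_n\phi'+\tfrac12\big(\sigma^2-\kappa/2-|v_n|\big)\phi''\ge\frac{\sigma^2}2(\theta^2+\phi'^2)-|v_n|(|\phi'|+\kappa^2)-\frac{\kappa^3}2 .
$$

Multiply by $2\sigma^2$ and use $w=\sigma^2(|\phi'|+\kappa^2)\le r$ in the formula for $h$. Since $w^2\le\sigma^4\phi'^2+\kappa^3/4$, we obtain

$$
h(v_n)\ge\sigma^4\theta^2-\kappa^3-2\sigma^2d_n . \tag{10}
$$

**Step 3: summation.** The quantities $W_n-W_{n-1}-\xi_n$ are the decreases of the running minimum, so they sum to at most $b$. Also $\phi(W_n)\le\phi(W_0)$, because $W_0=-b/2$. Hence $\mathbb E\sum_{n\le T_s}d_n\le\kappa b$, and (10) gives

$$
\mathbb E\sum_{n\le T_s}h(v_n)\ge T_s\,\frac{\pi^2\sigma^4-Cb^{-1/4}}{b^2}-b .
$$

Multiply by $\gamma^-_{s,m}\le L\Delta_m$, sum over $s$ and $m$, and use $\mathbb ET_s=p_sT$. ∎

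#### Proof of Corollary 3.4

Theorem 3.3, with $\hat f=f^\star$ and $T\to\infty$, gives

$$
\pi^2\Gamma_b^--CAL\varepsilon\le b^2\mathcal P(b)\le\pi^2\Gamma_b^++CAL\varepsilon .
$$

In the first case, $\Gamma_b^\pm\to\Gamma$ by differentiability. In the second, each bin is a single point, so $\delta_m'=2(\bar Q(\ell_{m+1})-\bar Q(\ell_m))$. By uniform continuity of $Q_s'$, both $\Gamma_b^\pm$ converge to

$$
\sum_sp_s\int_0^1\sigma^4Q_s'\bar Q'=\int_0^1\sigma^4\bar Q'^2 . \qquad ∎
$$

#### Proof of Theorem 3.5, part 1

**Step 1: compliance.** For $h<d$ we have $b\,2^{-h/2}>\sqrt b\ge7$. Hence $b_h\ge\max\{1,\ b\,2^{-h/2}/14\}$. At most one direction is forbidden at each node, so an admissible leaf exists.

On any window, a node of depth $h$ sends half of its arrivals to the left, up to an error $b_h$. The total error is at most $\sum_hb_h+\lceil\log_2(M+1)\rceil\le b$.

**Step 2: two observations.** First, suppose that the level intervals of bins $j<j'$ both meet a node $\nu$. Then $\ell_j,\dots,\ell_{j'-1}\in\nu$, so $|c_j-c_{j'}|\le w_\nu$ by (2).

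Second, consider the term of $\Phi$ at a node $\nu$ of depth $h$.

- A step that increases $|D_\nu|$ changes it by $w_\nu|D_\nu|/b_h$. A forbidden step would therefore change it by $w_\nu$.
- A step toward zero, or any step from zero, is allowed and does not increase it.
- A uniformly random step changes it by a mean amount in $[0,\ w_\nu/(2b_h)]$.

**Step 3: a comparison leaf.** Condition on the past and on $S_t$. Let $U$ be the rank of $\eta_t=f_t^\star(X_t,S_t)$ under $P_t$. Let $\nu(U)$ be the leaf containing $U$, and let $\Psi$ be the change in $\Phi$ that this leaf would cause, admissible or not. The weights at each depth sum to at most $16A^2$. Thus

$$
\mathbb E\,w_{\nu(U)}\le\frac{16A^2}b,\qquad \mathbb E\Psi\le16A^2\sum_{h<d}\frac{2^{-h}}{2b_h}\le\frac{384A^2}b .
$$

Build an admissible leaf as follows. Follow the path of $U$ until its first forbidden step, if there is one. From that node on, step toward zero at every node, choosing either direction when the counter is zero. Let $j'$ be the bin offered by this leaf, and let $\Psi'$ be its change in $\Phi$.

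If no step is forbidden, then $\Psi'=\Psi$ and $c_{j'}\le c_{j(U)}+w_{\nu(U)}$.

Now condition on the first forbidden step being at $\nu$. Then $c_{j'}\le c_{j(U)}+w_\nu$, and the part of $\Psi'$ from $\nu$ downward is at most zero. The later binary digits of $U$ are still uniform, so the corresponding part of $\Psi$ has conditional mean at least $w_\nu$. This pays for the extra cost. Combining the cases,

$$
\mathbb E\big[c_{j'}(\eta_t)+\Psi'\big]\le\mathbb E\,c_{j(U)}(\eta_t)+400A^2/b .
$$

**Step 4: conclusion.** The rule minimizes $c_j(\hat\eta_t)$ plus the change in $\Phi$ over all admissible leaves. Let $\Phi_t$ be the sum of the potentials of all groups after step $t$. Two uses of the Lipschitz bound give

$$
(\hat Y_t-\eta_t)^2+\Phi_t-\Phi_{t-1}\le c_{j'}(\eta_t)+\Psi'+8A|\hat\eta_t-\eta_t| .
$$

Take expectations and sum over $t$. Lemma 2.1 and $\Phi_T\ge0=\Phi_0$ finish the proof. ∎

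#### Proof of Theorem 3.5, part 2

In this proof, the positive constants $c,c_1,C_1$ may depend on $(A,\mathcal S,\boldsymbol\ell,\mathcal Z,\mathcal Y)$.

**Step 1: a random drift.** For an angle $\alpha$, let $X$ have density

$$
\frac1{2A}\Big(1+\frac{x\cos\alpha}{2A}\Big)\quad\text{on }[-A,A].
$$

Let $Y=X$, and let $S$ be uniform and independent of $X$. The $\ell_m$-quantile of $X$ is $q_m(\cos\alpha)$, where $q_m$ is smooth with positive derivative on $[-1,1]$.

Divide time into blocks of length $n$, and put $\omega=n^{-1/2}$. Let $\alpha_0$ be uniform on the circle, and let $\alpha_k=\alpha_{k-1}\pm\omega$ with independent fair signs. Block $k$ uses the angle $\alpha_k$. We bound the sum of (3) over $B\ge n$ blocks, averaged over the angles.

**Step 2: the sorting term.** Condition on the seed and on everything before block $k$, including $\alpha_{k-1}$. The two possible values of $\cos\alpha_k$ differ by $\varrho=2|\sin\alpha_{k-1}|\sin\omega$.

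The $\chi^2$ divergence between the two densities is at most $\varrho^2/6\le2/(3n)$. It dominates the Kullback–Leibler divergence. By Pinsker's inequality, the two laws of the block's data are within total variation distance $1/\sqrt3$.

The two $\ell_1$-quantiles are at least $c\varrho$ apart, and the two oracle decisions differ between them. The slope of $\delta_1$ and both densities are bounded below. So, for any fixed decision function, the expected sorting terms under the two laws add up to at least $c\varrho^2$.

Integrate this bound against the common part of the two laws of the earlier data in the block. Each step then has expected sorting term at least $c\,\mathbb E\varrho^2\ge c_1/n$. The total is at least $c_1B$.

**Step 3: the linear term.** The function $\lambda_m(\alpha)=\delta_m(q_m(\cos\alpha))$ is continuous and piecewise smooth, with finitely many pieces. Its derivative therefore has bounded variation. Since $\alpha_k$ is uniform,

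$$
\mathbb E\big|\lambda_m(\alpha_k+\omega)+\lambda_m(\alpha_k-\omega)-2\lambda_m(\alpha_k)\big|=O(1/n).
$$

Let $D_{k,m}$ be the sum of $a_{t,m}-\ell_m$ over the first $k$ blocks, so that $|D_{k,m}|\le|\mathcal S|b$. Summation by parts shows that the linear terms have total expectation

$$
\sum_m\mathbb E\Big[\lambda_m(\alpha_B)D_{B,m}-\sum_{k<B}D_{k,m}\big(\lambda_m(\alpha_{k+1})-\lambda_m(\alpha_k)\big)\Big].
$$

The sign used for block $k+1$ is independent of $(D_{k,m},\alpha_k)$. So this expression is at least $-C_1b(1+B/n)\ge-2C_1bB/n$.

**Step 4: conclusion.** Choose $n=\lceil4C_1b/c_1\rceil$. For every $B\ge n$, the average of $\mathcal E_{Bn}$ over the angles is at least $c_1/(2n)\ge c/b$. Since $\mathcal E_T$ is bounded, the reverse Fatou lemma gives a deterministic sequence of angles with $\limsup_T\mathcal E_T\ge c/b$. ∎

### A.3. Proofs of Section 4

#### Proof of Theorem 4.1, part 1

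**Step 1: exchangeability.** Given the sorted list, the position of the new point is uniform on $[N+1]$. Hence

$$
\mathbb P(\hat Y\le z_m,\ S\in I)-\ell_m\mathbb P(S\in I)=\frac1{N+1}\,\mathbb E\sum_{i:\ S_i\in I}(x_{i,m}-\ell_m).
$$

The indices in this sum are consecutive, so $\mathcal U\le b/(N+1)$.

Every $b$-balanced sequence $(j_i)$ gives a feasible point $x_{i,m}=\mathbf 1\{j_i\le m\}$ of (5). Exchangeability, optimality and the Lipschitz bound therefore give, for any random $b$-balanced sequence,

$$
\mathcal E\le\frac1{N+1}\sum_i\mathbb E\big[c_{j_i}(\eta_i)-c_{j(U_i)}(\eta_i)\big]+8A\,\mathbb E|\hat f(X,S)-f^\star(X,S)| . \tag{11}
$$

Here the $U_i$ are the true ranks of the sorted points. They are i.i.d. uniform and independent of the attributes.

**Step 2: a nearly stationary comparison sequence.** Fix $n\ge N$, and draw $n_0$ uniformly from $\{0,\dots,n-1\}$. Feed the rank map with $n_0$ independent uniform dummy inputs, followed by $U_1,\dots,U_{N+1}$. Let $j_i$ be the output for $U_i$. This sequence is $b$-balanced, and the pairs $(j_i,U_i)$ are independent of the attributes.

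For fixed $i$, the index $n_0+i$ is uniform on a window of length $n$ inside $[1,2n]$. Lemma A.2 gives

$$
|\mathbb Ea_{i,m}-\ell_m|\le\frac bn,\qquad \mathbb E|a_{i,m}-a_{i,m}^\star|\le\frac Cb,\qquad \mathbb E\big[|U_i-\ell_m|\,|a_{i,m}-a_{i,m}^\star|\big]\le\frac C{b^2}.
$$

By the first bound and independence, the linear term of (3) has mean at most $16A^2b/n$, however $\lambda_{s,m}$ varies with $s$.

Since $|g_{s,m}-\lambda_{s,m}|\le8A\Delta_m$, the second bound shows that the sorting term has mean at most $CA^2/b$. Under Assumption 3.2, $|g_{s,m}(u)-\lambda_{s,m}|\le2L\Delta_m|u-\ell_m|$, and the third bound gives $CAL/b^2$.

Insert these estimates in (11) and let $n\to\infty$. ∎

#### Proof of Theorem 4.1, part 2

Write $\ell=\ell_1$, $\sigma=\sigma_1$, $U=(X+A)/(2A)$, $a=\mathbf 1\{\hat Y\le z_1\}$ and $a^\star=\mathbf 1\{U\le\ell\}$. Split $[0,1]$ into $\lfloor N/b^2\rfloor$ intervals of common length $h\in[b^2/N,\ 2b^2/N]$. For each such interval $I$, define a law $P_I$ by

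$$
\frac{dP_I}{dP_0}=1+\frac2{\sigma^2b}\,\mathbf 1\{S\in I\}\,(a^\star-\ell)\ \in[0,2].
$$

The law of $S$ is unchanged, and $P_I(a^\star=1,\ S\in I)=\ell h+2h/b$.

When the sample and the new point follow $P_I$, the fairness guarantee gives

$$
\mathbb P(a=1,\ S\in I)\le\ell h+b/N\le\ell h+h/b .
$$

The event $\{a\ne a^\star,\ S\in I\}$ then has probability at least $h/b$.

For a fixed sample, let $e_I$ be the probability that $a\ne a^\star$ when the new point follows $P_0$ conditioned on $S\in I$. Since $dP_I/dP_0\le2$, we have $\mathbb E_{P_I^N}e_I\ge1/(2b)$. Under $P_0^N$, the likelihood ratio of the sample has second moment

$$
\Big(1+\frac{4h}{\sigma^2b^2}\Big)^N\le\exp(8/\sigma^2).
$$

By the Cauchy–Schwarz inequality, $\mathbb E_{P_0^N}e_I^2\ge\exp(-8/\sigma^2)/(4b^2)$.

Under $P_0$, the rank $U$ is uniform given the sample and $S\in I$. Any event of conditional probability $e_I$ therefore contributes at least $e_I^2/4$ to the conditional mean of $|U-\ell|$. By (2) and the finiteness of $\mathcal Y$, we have $|g_{S,1}(U)-\lambda_{S,1}|\ge c|U-\ell|$. Averaging over the intervals $I$ shows that the sorting term has mean at least $c/b^2$.

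Finally, under $P_0$ the multipliers do not depend on $s$. The fairness guarantee on the interval $[0,1]$ bounds the mean of the linear term below by $-16A^2b/N$. Lemma 2.1 completes the proof. ∎
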